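# An exact threshold for Doob's theorem in Vapnik–Chervonenkis models with bounded likelihood ratios or normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** When observations are independent but not identically distributed, pairwise orthogonality of their joint laws does not imply that the posterior is consistent at almost every parameter. We locate the exact threshold for this conclusion in models whose densities form a Vapnik–Chervonenkis class and have uniformly bounded ratios. The sample spaces and the design are arbitrary. The threshold is given by a number $\beta_*$ that is defined through the marginal laws of single observations. If $\beta_*>1$, every posterior is consistent almost everywhere. If $\beta_*<1$, some posterior is inconsistent almost everywhere. A version for each individual prior gives the critical sampling rate of that prior. We also obtain the critical error variance in normal regression over any Vapnik–Chervonenkis class of mean functions. The behaviour exactly at the threshold is not decided.

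## Contents

1. Introduction
2. Preliminaries
3. Mixtures with a trivial tail
4. Absolute continuity
5. Consistency
6. Examples

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent given a parameter $\theta$, let $Y_i$ have density $f_{i,\theta}$, and let $P_\theta$ be the law of the whole sequence. We say that *Doob's theorem holds* for a prior $\Pi$ if its posterior is consistent at $\Pi$-almost every $\theta$. Doob [7] proved that it holds for every prior in an identifiable i.i.d. model.

In general, if Doob's theorem holds for every prior, then the $P_\theta$ are pairwise orthogonal, and Kakutani's theorem [11] tells us when this is so. Choi and Ramamoorthi [6, Section 7.2] pointed out that consistency calls for a uniform kind of orthogonality, and they raised the problem of passing from the one to the other. They carried out the passage for simple linear regression with symmetric errors, under a condition on the design.

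The earlier results fall into two groups. The first consists of general conditions that are either necessary or sufficient. Wu [18] showed that the pairwise condition is necessary in nonlinear regression, and sufficient under further assumptions. Conditions based on tests and entropy are given in [2] and [9], and abstract notions of orthogonality are compared in [15]. The closest work is that of Lev, Peled and Peres [13], who give separate necessary and sufficient conditions for recovering a sequence from normal noise. The second group consists of sharp thresholds in special models, such as paths in a tree [3, 10, 13].

In this paper we find the threshold for a general class of models. For a prior $\nu$, let $\nu_A$ be its normalized restriction to a set $A$, and let $q_{i,\nu}$ be the marginal density of $Y_i$. Let $\beta(\nu)$ be the infimum of the numbers $b$ for which

$$\sum_{i=1}^\infty\int q_{i,\nu_A}\log\frac{q_{i,\nu_A}}{q_{i,\nu}}\ \le\ b\log\frac1{\nu(A)}+\text{constant}\qquad\text{for all }A. \tag{1.1}$$

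The left side adds up the evidence for $A$ in the observations taken one at a time, and $\log(1/\nu(A))$ is the evidence needed to overcome the prior. Let $\beta_*$ be the infimum of $\beta(\nu)$ over all priors other than point masses.

Suppose that the densities form a Vapnik–Chervonenkis (VC) class and have uniformly bounded ratios. We prove that Doob's theorem holds for every prior if $\beta_*>1$, and fails for some prior if $\beta_*<1$. There is a corresponding threshold for each fixed prior. No smoothness, compactness or condition on the design is assumed. For priors on two points, (1.1) is Kakutani's criterion, so the result may be read as a form of his theorem for uncountable families. We do not decide the case of equality.

The proof has two parts. A failure of consistency says that certain mixtures of product measures cannot be told apart, and it supplies no null hypothesis to compare them with. We show that the VC property produces such a centre, and we deduce that $\beta(\nu)\le1$ for some nondegenerate $\nu$. Conversely, if $\beta(\nu)<1$, we show that the law of the data is equivalent to the product of its marginals. This part uses a truncated second moment, a device familiar from the theory of multiplicative chaos [4]. For general normal mixtures the corresponding question of absolute continuity is discussed in [13, 16].

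Section 2 contains the assumptions and notation. Sections 3 and 4 give the two parts of the proof. Section 5 contains the main theorem and its consequences for sampling rates, uniform orthogonality and normal regression. In Section 6 we compute the thresholds in an example and show that the VC assumption cannot be dropped.

## 2. Preliminaries

The parameter space $\Theta$ and the sample spaces are Borel subsets of complete separable metric spaces. The density $f_{i,\theta}(y)$ is taken with respect to a $\sigma$-finite measure $\mu_i$ and is measurable in $(\theta,y)$.

It is convenient to treat all the densities as one function. Let $\Omega$ be the set of pairs $z=(i,y)$, with the measure $\mu=\sum_i\mu_i$, and let $\Omega_n$ be the part where $i\le n$. Write $f_\theta(z)=f_{i,\theta}(y)$. For a prior $\nu$, put $q_\nu=\int f_\theta\,\nu(d\theta)$ and $P_\nu=\int P_\theta\,\nu(d\theta)$. When $\nu$ is fixed and $\nu(A)>0$, we abbreviate $q_{\nu_A}$ and $P_{\nu_A}$ to $q_A$ and $P_A$. A prior is *nondegenerate* if it is not a point mass.

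A class of functions has *pseudo-dimension* at most $V$ if there are no points $z_0,\ldots,z_V$ and levels $t_0,\ldots,t_V$ for which the vectors $(1\{g(z_j)>t_j\})_{j}$, with $g$ in the class, take all $2^{V+1}$ values.

**Assumption A.** The class $\{f_\theta:\theta\in\Theta\}$ on $\Omega$ has pseudo-dimension at most $V$, where $1\le V<\infty$.

**Assumption B.** There is an $M$ such that $0<f_\theta(z)\le Mf_{\theta'}(z)<\infty$ for all $\theta,\theta',z$.

Assumption A holds for every sequence of covariates $x_i$ if $f_{i,\theta}(y)=f(y|x_i,\theta)$ is given by a fixed formula in arithmetic operations, exponentials, logarithms and inequalities [14]. Assumption B holds for categorical responses with probabilities bounded away from 0. It also holds for uniformly bounded regression functions with logistic, Laplace or Student errors. Both assumptions are in force until Section 5.3.

We use two facts about pseudo-dimension. It does not increase if a monotone function, which may depend on $z$, is applied to the values at each $z$. Also, by [17, Theorem 2.6.7], a class of pseudo-dimension at most $V$ with envelope $F$ in $L^2$ of a finite measure can be covered by

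$$C_V\,\delta^{-2V}\ \text{ balls of radius }\delta\|F\|\ \text{ with centres in the class},\qquad 0<\delta\le1. \tag{2.1}$$

Call a measurable function $p$ on $\Omega$ *admissible* if $M^{-1}\le p/f_\theta\le M$ for all $\theta$. For admissible $p$ and $c$, define

$$K(p,c)=\int_\Omega\Big(p\log\frac pc-p+c\Big)\,d\mu .$$

The integrand is nonnegative, and $K(q_A,q_\nu)$ is the left side of (1.1). Up to factors depending only on $M$, the integrand is comparable to $(p-c)^2/c'$ and to $c'\log^2(p/c)$, for any admissible $c'$. The integrand of $K(p,c')$ is the sum of those of $K(p,c)$ and $K(c,c')$ and of the term $(p-c)\log(c/c')$. Hence the Cauchy–Schwarz inequality gives

$$K(p,c')\le K(p,c)+K(c,c')+C\sqrt{K(p,c)K(c,c')}. \tag{2.2}$$

**Definition 2.1.** For a prior $\nu$, let $\beta(\nu)\in[0,\infty]$ be the infimum of the $b>0$ such that

$$\sup_{A:\,\nu(A)>0}\Big\{K(q_A,q_\nu)-b\log\frac1{\nu(A)}\Big\}<\infty .$$

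Let $\beta_*$ be the infimum of $\beta(\nu)$ over nondegenerate $\nu$.

The data may reveal part of $\theta$ and hide the rest. For a fixed prior we must therefore look at its mixture components.

**Definition 2.2.** Let $\mathcal D_b$ be the set of priors $\nu$ that have a nondegenerate restriction $\nu_E$ with $\beta(\nu_E)<b$. For a prior $\Pi$, let $\beta_*(\Pi)$ be the infimum of the $b$ for which there is a representation $\Pi=\int\nu\,\Lambda(d\nu)$ with $\mathcal D_b$ not contained in a $\Lambda$-null set.

Clearly $\beta_*\le\beta_*(\Pi)$. If $\nu$ is supported on two points $\theta,\theta'$, then $\beta(\nu)$ is $0$ or $\infty$ according as $K(f_\theta,f_{\theta'})$ is finite or infinite. In an identifiable i.i.d. model, $\beta_*=\infty$.

Write $\mathbf Y=(Y_1,Y_2,\ldots)$. By martingale convergence, Doob's theorem holds for $\Pi$ if and only if $\theta$ is almost surely a measurable function of $\mathbf Y$ under the joint law; see [6, Proposition 7.4]. For this it is enough that $\theta$ can be guessed exactly, possibly by a randomized rule, with probability arbitrarily close to 1. Indeed, the largest atom of the conditional law of $\theta$ given $\mathbf Y$ then has expected mass 1.

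Let $\mathcal F_n=\sigma(Y_i:i>n)$ and $\mathcal T=\bigcap_n\mathcal F_n$. A law is *tail trivial* if it takes only the values 0 and 1 on $\mathcal T$.

**Lemma 2.3.** *Let $P$ be $P_\nu$ or $\prod_iq_{i,\nu}$, and suppose that $P$ is tail trivial. If $P_{\nu'}\ll P$, then $P_{\nu'}$ and $P$ are equivalent.*

*Proof.* Let $R_n$ be the law of $(Y_1,\ldots,Y_n)$ under one fixed parameter. By Assumption B, each of $P$ and $P_{\nu'}$ is equivalent to the product of $R_n$ and its own restriction to $\mathcal F_n$. So the event $\{dP_{\nu'}/dP>0\}$ agrees $P$-almost surely with an event in $\mathcal F_n$, for every $n$, and hence with a tail event. Its probability is positive, and is therefore 1. □

## 3. Mixtures with a trivial tail

We first condition on everything that the data reveal. The next lemma is a form of the standard decomposition into tail trivial laws; see [8].

**Lemma 3.1.** *Every prior has a representation $\Pi=\int\nu\,\Lambda(d\nu)$ in which $P_\nu$ is tail trivial for $\Lambda$-almost every $\nu$. If almost every $\nu$ in it is a point mass, then Doob's theorem holds for $\Pi$.*

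*Proof.* Under the joint law of $(\theta,\mathbf Y)$, let $Z$ be the conditional distribution of $\theta$ given $\mathcal T$, and let $\Lambda$ be the law of $Z$. By Kolmogorov's zero–one law, $Z$ is almost surely a function of $\theta$. Hence, given $Z=\nu$, the parameter has law $\nu$ and $\mathbf Y$ has law $P_\nu$.

For the same reason, every tail event agrees almost surely with an event $\{\theta\in B\}$, so its indicator equals $Z(B)$. Conditioning on $\mathcal T$ is thus the same as conditioning on $Z$.

Let $H$ range over a countable algebra that generates the $\sigma$-field of $\mathbf Y$. Backward martingale convergence gives $\Pr(H|\mathcal F_n)\to P_Z(H)$ almost surely. Since $Z$ is $\mathcal F_n$-measurable and $\mathcal F_n$ is countably generated, $\Pr(H|\mathcal F_n)$ is a version of $P_\nu(H|\mathcal F_n)$ for almost every $\nu$. So, for almost every $\nu$, we have $P_\nu(H|\mathcal T)=P_\nu(H)$ for all such $H$. This is tail triviality.

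Finally, if $Z$ is almost surely a point mass, then $Z=\delta_\theta$, and $\theta$ is a function of $\mathbf Y$. □

Fix a prior $\nu$. For a set $B$ of positive measure, let $\underline f_B(z)$ and $\overline f_B(z)$ be the essential infimum and supremum of $f_\theta(z)$ over $\theta\in B$. These functions are admissible. By Fubini's theorem, almost every $\theta\in B$ satisfies $\underline f_B\le f_\theta\le\overline f_B$ $\mu$-almost everywhere. The following lemma is an elementary relative of the approximation theorem of Adams and Nobel [1].

**Lemma 3.2.** *For each $\epsilon>0$ there are a finite family $\mathcal B$ of sets of positive $\nu$-measure and a probability $\pi$ on $\mathcal B$ such that*

$$\pi\{B:\underline f_B(z)<t<\overline f_B(z)\}\le\epsilon\qquad\text{for all }z\text{ and }t.$$

*Proof.* Say that $(z,t)$ *cuts* a set if $\{\theta:f_\theta(z)>t\}$ and its complement both meet the set in positive measure. Start with any set of positive measure, regarded as a partition with one cell. As long as some $(z,t)$ cuts all the current cells, use it to split them all. By Assumption A this stops after at most $V$ rounds. So the set has a partition into at most $2^V$ cells of positive measure, of which at least one is uncut by any given $(z,t)$.

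Partition $\Theta$ in this way and choose a cell uniformly at random. Repeat the procedure inside the chosen cell, $N$ times in all. Subsets of an uncut set are uncut, so the final set is cut by $(z,t)$ with probability at most $(1-2^{-V})^N$. Take $\pi$ to be its law, with $N$ large. □

If $P_\nu$ is tail trivial, the densities mostly lie in a band of finite total width. This band provides the centre mentioned in the introduction.

**Lemma 3.3.** *Suppose that $P_\nu$ is tail trivial. Let $0<\epsilon<1/4$, take $\mathcal B$ and $\pi$ from Lemma 3.2, and put $c^-=\min_{B\in\mathcal B}\overline f_B$ and $c^+=\max_{B\in\mathcal B}\underline f_B$. Then*

(1) *$\pi\{B:c^-(z)\le\underline f_B(z)\le\overline f_B(z)\le c^+(z)\}\ge1-2\epsilon$ for every $z$;*

(2) *$\int(c^+-c^-)^2/q_\nu\,d\mu<\infty$.*

*Proof.* If $t$ is slightly larger than $c^+(z)$, then every $B$ with $\overline f_B(z)>c^+(z)$ satisfies $\underline f_B(z)<t<\overline f_B(z)$. These $B$ therefore have $\pi$-probability at most $\epsilon$. The same argument applies at $c^-(z)$. This proves (1), and shows that $c^-\le c^+$.

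For (2) it suffices to show that $\gamma=(\underline f_B-\overline f_{B'})_+$ satisfies $\int\gamma^2/q_\nu\,d\mu<\infty$ for each pair $B,B'$. Put

$$S_n=\sum_{i\le n}\frac{\gamma}{q_\nu}(i,Y_i),\qquad v_n=\int_{\Omega_n}\frac{\gamma^2}{q_\nu}\,d\mu,\qquad e_n=\int_{\Omega_n}\frac{\gamma}{q_\nu}\overline f_{B'}\,d\mu .$$

Then $E_\theta S_n\le e_n$ for almost every $\theta\in B'$, and $E_\theta S_n\ge e_n+v_n$ for almost every $\theta\in B$. Also $\operatorname{Var}_\theta S_n\le Mv_n$. If $v_n\to\infty$, Chebyshev's inequality gives $P_B\perp P_{B'}$. But both laws are equivalent to $P_\nu$, by Lemma 2.3. □

**Theorem 3.4.** *If $P_\nu$ is tail trivial, then there are sets $E$ of $\nu$-measure arbitrarily close to 1 with $\beta(\nu_E)\le1$.*

*Proof.* Fix $\epsilon\in(0,1/4)$, use the notation of Lemma 3.3, and put $c=c^-$. By Lemma 2.3 we may define

$$G=\Big\{\max_{B\in\mathcal B}\frac{dP_\nu}{dP_B}\le L\Big\},\qquad E_\epsilon=\{\theta:P_\theta(G)\ge1/2\}.$$

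As $L\to\infty$, $\nu(E_\epsilon)\to1$. Constants below may depend on $\epsilon$ and $L$, but not on $A$ or $n$.

Let $A\subset E_\epsilon$ have positive measure. Write $p=q_A$, and let $K_n$ be the contribution of $\Omega_n$ to $K(p,c)$. By Lemma 3.3(1) and averaging over $\pi$, there is a $B\in\mathcal B$ for which the set

$$T=\{z\in\Omega_n:c^-\le\underline f_B\le\overline f_B\le c^+\}$$

contributes at least $(1-2\epsilon)K_n$. Consider the statistic

$$S=\sum_{i\le n}\Big(1_T\log\frac pc\Big)(i,Y_i)-\int_T(p-c)\,d\mu .$$

For almost every $\theta\in B$, independence and the inequality $1+x\le e^x$ give

$$E_\theta e^S\le\exp\int_T\Big(\frac pc-1\Big)(f_\theta-c)\,d\mu\le e^{C\sqrt{K_n}}. \tag{3.1}$$

The last step uses $|f_\theta-c|\le c^+-c^-$ on $T$, the Cauchy–Schwarz inequality and Lemma 3.3(2).

For every $\theta$ we have $\operatorname{Var}_\theta S\le CK_n$. If $\theta\in A$, Chebyshev's inequality shows that $G\cap\{S\ge E_\theta S-2\sqrt{CK_n}\}$ has $P_\theta$-probability at least $1/4$. Moreover,

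$$\int E_\theta S\,\nu_A(d\theta)=\int_T\Big(p\log\frac pc-p+c\Big)d\mu\ge(1-2\epsilon)K_n .$$

By Jensen's inequality, the definition of $G$ and (3.1),

$$\frac{\nu(A)}4\,e^{(1-2\epsilon)K_n-C\sqrt{K_n}}\le\int_Ge^S\,dP_\nu\le L\int e^S\,dP_B\le Le^{C\sqrt{K_n}}.$$

Letting $n\to\infty$, we obtain

$$K(q_A,c)\le\frac1{1-3\epsilon}\log\frac1{\nu(A)}+C\qquad\text{for }A\subset E_\epsilon. \tag{3.2}$$

Let $\epsilon$ run through a sequence tending to 0. Choose the corresponding $L$ so large that the intersection $E$ of the sets $E_\epsilon$ has measure as close to 1 as we wish. Taking $A=E$ in (3.2) shows that $K(q_E,c)$ is finite, and hence so is $K(c,q_E)$. By (2.2), for each $\epsilon$ in the sequence,

$$K(q_A,q_E)\le\frac1{1-4\epsilon}\log\frac1{\nu_E(A)}+C\qquad\text{for }A\subset E.$$

Thus $\beta(\nu_E)\le1$. □

## 4. Absolute continuity

Throughout this section $\beta(\nu)<b<1$. We fix $n$ and work on $\Omega_n$ with the finite measure $dm=q_\nu\,d\mu$. Norms and inner products are those of $L^2(m)$, and $\mathsf E$ denotes integration over $\theta$ with respect to $\nu$. No constant will depend on $n$.

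Put $u_\theta=f_\theta/q_\nu-1$ and $\psi(u)=(1+u)\log(1+u)-u$. The values of $u_\theta$ lie in $[M^{-1}-1,M-1]$. On this interval $\psi(u)$ is comparable to $u^2$, and $\log(1+u)$ is Lipschitz. With $\bar u_A=\int u_\theta\,\nu_A(d\theta)$, our hypothesis gives

$$\int\psi(\bar u_A)\,dm\le b\log\frac1{\nu(A)}+C. \tag{4.1}$$

Let $\|h\|=1$ and $t>0$. The set $A=\{\theta:\langle h,u_\theta\rangle\ge t\}$, if it is not null, has $\|\bar u_A\|\ge t$. So (4.1) gives $\nu(A)\le Ce^{-t^2/C}$. Consequently, for any unit vectors $h_1,\ldots,h_N$,

$$\mathsf E\max_{j\le N}\langle h_j,u_\theta\rangle^2\le C\log(2N). \tag{4.2}$$

The norm of $u_\theta$ need not stay bounded as $n$ grows. The first lemma shows that this can only be due to values that are rare under the prior. For $0<p<1$ let

$$r_p(z)=\max\{t\ge0:\nu(|u_\theta(z)|\ge t)\ge p\}.$$

As a function of $p$, this is the decreasing rearrangement of $\theta\mapsto|u_\theta(z)|$.

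**Lemma 4.1.** *$\|r_p\|^2\le Cp^{-1}\log(2/p)$ for $0<p<1$.*

*Proof.* Let $\xi(z)=(\mathsf E|u_\theta(z)|^{4/3})^{3/4}$, which has finite norm since $n$ is fixed. Put

$$\phi_\theta=r_p\operatorname{sign}(u_\theta)1\{|u_\theta|\ge r_p\},\qquad s^2=\mathsf E\|\phi_\theta\|^2 .$$

Then $p\|r_p\|^2\le s^2\le\mathsf E\langle\phi_\theta,u_\theta\rangle$.

At each $z$, $\phi_\theta$ is a monotone function of $u_\theta$. Apply (2.1) with $\delta=p/144$. We get a measurable approximation $\hat\phi_\theta$ that takes at most $Cp^{-2V}$ values and satisfies $|\hat\phi_\theta|\le r_p$ and $\|\phi_\theta-\hat\phi_\theta\|\le\delta\|r_p\|\le s$. By the Cauchy–Schwarz inequality and (4.2),

$$\mathsf E\langle\hat\phi_\theta,u_\theta\rangle\le Cs\sqrt{\log(2/p)}.$$

The error $e_\theta=\phi_\theta-\hat\phi_\theta$ satisfies $\mathsf Ee_\theta^4\le4r_p^2\,\mathsf Ee_\theta^2$ at each $z$. Hölder's inequality in $\theta$, followed by two uses of the Cauchy–Schwarz inequality in $z$, gives

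$$\mathsf E\langle e_\theta,u_\theta\rangle\le\|\xi\|\Big(\int2r_p(\mathsf Ee_\theta^2)^{1/2}dm\Big)^{1/2}\le\sqrt{2\delta}\,\|r_p\|\,\|\xi\|\le\frac s6\|\xi\|.$$

Adding the two estimates, we find that

$$\sqrt p\,\|r_p\|\le s\le C\sqrt{\log(2/p)}+\frac16\|\xi\|. \tag{4.3}$$

A nonnegative decreasing function $g$ on $(0,1)$ satisfies $\|g\|_{4/3}\le\frac34\int_0^1g(p)p^{-1/4}dp$. Indeed, equality holds for indicators of intervals $(0,t)$, and the general case follows from Minkowski's inequality. Applying this to $r_p(z)$ and using (4.3), we get

$$\|\xi\|\le\frac34\int_0^1\|r_p\|\,p^{-1/4}dp\le C+\frac12\|\xi\|.$$

Thus $\|\xi\|\le C$, and (4.3) proves the lemma. □

For integers $k\ge1$ write

$$t_k=r_{e^{-k}},\qquad a^k_\theta=\min(|u_\theta|,t_k),\qquad\rho^k_\theta=|u_\theta|\,1\{|u_\theta|>t_k\}.$$

Lemma 4.1 yields

$$\mathsf E\|a_\theta^k\|^2=\int_0^1\|r_{\max(p,e^{-k})}\|^2dp\le Ck^2,\qquad\|\mathsf E\rho_\theta^k\|\le\int_0^{e^{-k}}\|r_p\|\,dp\le Ce^{-k/3}. \tag{4.4}$$

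For $L\ge1$ let

$$\Theta_L=\{\theta:\|a^k_\theta\|\le Lk^2\text{ for all }k\}.$$

Markov's inequality gives $\nu(\Theta_L^c)\le C/L^2$. From now on constants may depend on $L$.

We next measure the part that two parameters have in common. Let $v^k_{\theta,\theta'}(z)$ be the point nearest to $u_{\theta'}(z)$ in the interval with endpoints $0$ and $\operatorname{sign}(u_\theta(z))\,a^k_\theta(z)$. Put

$$J_k(\theta,\theta')=\int\psi(v^k_{\theta,\theta'})\,dm .$$

**Lemma 4.2.** *If $1<\alpha<\min(2,1/b)$, then for all $\theta\in\Theta_L$ and $k\ge1$,*

$$\int_{\Theta_L}e^{\alpha J_k(\theta,\theta')}\,\nu(d\theta')\le Ck^{4V}.$$

*Proof.* Fix $\theta$, $k$ and an integer $j\ge1$, and write $v_{\theta'}=v^k_{\theta,\theta'}$. Choose $\alpha'$ with $\alpha<\alpha'<\min(2,1/b)$.

At each $z$, $v_{\theta'}$ is a monotone function of $u_{\theta'}$, and these functions have envelope $a^k_\theta$. By (2.1), the set $\{\theta'\in\Theta_L:J_k(\theta,\theta')\ge j\}$ is a union of at most $C(kj)^{4V}$ measurable sets $A$ of the following kind. There is a member $v_0$ of the class with

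$$j_0:=\int\psi(v_0)\,dm\ge j,\qquad\|v_{\theta'}-v_0\|\le j^{-2}\quad\text{for }\theta'\in A.$$

It suffices to show that $\nu(A)\le Ce^{-\alpha'j}$, since the lemma then follows by summing over $j$. We may assume that $\nu(A)\ge e^{-2j}$.

Put $h=\log(1+v_0)=\psi'(v_0)$, so that $\|h\|\le C\sqrt{j_0}$. Since $v_{\theta'}$ lies between $0$ and $u_{\theta'}$, we have

$$(u_{\theta'}-v_{\theta'})\log(1+v_{\theta'})\ge0,\qquad|u_{\theta'}-v_{\theta'}|\le|u_{\theta'}|.$$

Distinguishing the cases $|u_{\theta'}|\le t_{6j}$ and $|u_{\theta'}|>t_{6j}$, we obtain the pointwise bound

$$h\,(u_{\theta'}-v_{\theta'})\ge-C|v_0-v_{\theta'}|\,a^{6j}_{\theta'}-|h|\,\rho^{6j}_{\theta'}.$$

Integrate this against $m$ and average over $\theta'\in A$. The first term on the right contributes at least $-C$, because $\|a^{6j}_{\theta'}\|\le36Lj^2$. The second contributes at least $-C\|h\|$, by (4.4) and $\nu(A)\ge e^{-2j}$. Also $\langle h,v_{\theta'}-v_0\rangle\ge-\|h\|$. The convexity of $\psi$ now gives

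$$\int\psi(\bar u_A)\,dm\ge j_0+\langle h,\bar u_A-v_0\rangle\ge j_0-C\sqrt{j_0}-C\ge\alpha'bj-C.$$

By (4.1), $\nu(A)\le Ce^{-\alpha'j}$. □

**Theorem 4.3.** *If $\beta(\nu)<1$, then $P_B$ is equivalent to $Q=\prod_iq_{i,\nu}$ for every $B$ with $\nu(B)>0$. If moreover $\nu$ is nondegenerate, its posterior is inconsistent at $\nu$-almost every $\theta$.*

*Proof.* Let $\ell_\theta=\prod_{i\le n}(1+u_\theta(i,Y_i))$. We show that the likelihood ratios $Z_n=\mathsf E\ell_\theta$ are uniformly integrable under $Q$. Fix $\eta>0$ and choose $L$ with $\nu(\Theta_L^c)\le\eta$. Take $\alpha$ as in Lemma 4.2, and let $0<\epsilon<\alpha-1$.

*Step 1: finite families of sets.* Define

$$S_k(\theta,\theta')=\{z:|u_\theta|\le t_k,\ u_\theta u_{\theta'}\ge u_\theta^2\},$$

and let $S_k^\circ(\theta,\theta')$ be the same set with the last inequality strict. Fix $\theta\in\Theta_L$. For either kind of set $S$, the function $u_\theta1_S$ is monotone in $u_{\theta'}$ at each $z$ and has envelope $a^k_\theta$. By (2.1) there is a family $\mathcal N_k(\theta)$ of at most $Ck^{8V}$ sets with the following property: for almost every $\theta'$, and for $S_0$ equal to either of the two sets, some $S\in\mathcal N_k(\theta)$ satisfies

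$$\|u_\theta1_{S\triangle S_0}\|\le k^{-2}. \tag{4.5}$$

To make the choice measurable in $\theta$, first cover at half this radius, and then approximate the sets by members of a fixed countable generating algebra. Take the first finite family from that algebra that has the stated size and property.

*Step 2: truncation.* For a set $S$ put $X_S=\sum_{i\le n}(1_S\log(1+u_\theta))(i,Y_i)$. Its mean under $P_\theta$ is $\int_S(\psi(u_\theta)+u_\theta)\,dm$. The summands are independent and uniformly bounded, so

$$\log E_\theta e^{t(X_S-E_\theta X_S)}\le Ct^2\int_S\psi(u_\theta)\,dm,\qquad0<t\le1.$$

Let $G_\theta$ be the event that, for all $k$ and all $S\in\mathcal N_k(\theta)$,

$$X_S\le(1+\epsilon)\int_S\psi(u_\theta)\,dm+\int_Su_\theta\,dm+H\log(k+1). \tag{4.6}$$

Fix $t$ with $Ct\le\epsilon$. Each inequality (4.6) then fails with probability at most $(k+1)^{-tH}$. Hence $P_\theta(G_\theta^c)\le\eta$ if the constant $H$ is large enough. Put

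$$\tilde Z_n=\int_{\Theta_L}\ell_\theta1_{G_\theta}\,\nu(d\theta).$$

Then $0\le\tilde Z_n\le Z_n$ and $E_Q(Z_n-\tilde Z_n)\le2\eta$.

*Step 3: a pair of parameters.* Let $\theta,\theta'\in\Theta_L$, and write $u=u_\theta$ and $u'=u_{\theta'}$. Fix $k$, and put $S_0=S_k(\theta,\theta')$ and $S_0'=S_k^\circ(\theta',\theta)$. For almost every pair, these sets have approximations $S\in\mathcal N_k(\theta)$ and $S'\in\mathcal N_k(\theta')$ as in (4.5).

We have $\ell_\theta=e^{X_S}\prod_{i\le n}(1+u1_{S^c})(i,Y_i)$, and similarly for $\theta'$. Since $\int u\,dm=\int u'\,dm=0$, independence and $1+x\le e^x$ give

$$E_Q\prod_{i\le n}\big[(1+u1_{S^c})(1+u'1_{S'^c})\big](i,Y_i)\le\exp\Big(-\int_Su\,dm-\int_{S'}u'\,dm+\int_{(S\cup S')^c}uu'\,dm\Big).$$

When we combine this with (4.6), the linear terms cancel:

$$E_Q[\ell_\theta\ell_{\theta'}1_{G_\theta\cap G_{\theta'}}]\le(k+1)^{2H}\exp\Big((1+\epsilon)\Big[\int_S\psi(u)\,dm+\int_{S'}\psi(u')\,dm\Big]+\int_{(S\cup S')^c}uu'\,dm\Big).$$

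The sets $S_0$ and $S_0'$ are disjoint, and $v^k_{\theta,\theta'}$ equals $u$ on the first and $u'$ on the second. By (4.5), the square bracket is therefore at most $J_k(\theta,\theta')+C$.

Every point at which $uu'>0$ and $\max(|u|,|u'|)\le t_k$ lies in $S_0\cup S_0'$. By (4.5) and the definition of $\Theta_L$, such points contribute at most $2L$ to the last integral. The remaining points contribute at most

$$R_k(\theta,\theta')=\langle a^k_\theta,\rho^k_{\theta'}\rangle+\langle\rho^k_\theta,a^k_{\theta'}\rangle+\langle\rho^k_\theta,\rho^k_{\theta'}\rangle.$$

Thus, for almost every pair and every $k$,

$$E_Q[\ell_\theta\ell_{\theta'}1_{G_\theta\cap G_{\theta'}}]\le Ck^{2H}e^{(1+\epsilon)J_k+R_k}. \tag{4.7}$$

*Step 4: the second moment.* Let $k^*(\theta,\theta')$ be the least $k$ with $R_k\le1$. By (4.4), $\iint R_k\,d\nu\,d\nu\le Cke^{-k/3}$. So $k^*$ is finite almost everywhere, and $(\nu\times\nu)(k^*=k)\le Cke^{-k/3}$. Use (4.7) with $k=k^*$. Hölder's inequality with $\tau=(1+\epsilon)/\alpha<1$ and Lemma 4.2 give

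$$E_Q\tilde Z_n^2\le C\sum_{k\ge1}k^{2H}\,(k^{4V})^{\tau}\,(ke^{-k/3})^{1-\tau}<\infty,$$

uniformly in $n$. Since $\eta$ was arbitrary, the martingale $(Z_n)$ is uniformly integrable, and $P_\nu\ll Q$.

By Lemma 2.3, every $P_B$ is equivalent to $Q$. Hence $\nu(B|\mathbf Y)=\nu(B)\,dP_B/dP_\nu>0$ almost surely. Apply this to the members of a countable base. For almost every $\theta$, the limiting posterior is then almost surely positive on every open set of positive prior mass. If $\nu$ is nondegenerate, one such set is at a positive distance from $\theta$. □

## 5. Consistency

### 5.1. Doob's theorem

**Theorem 5.1.** *Suppose that Assumptions A and B hold.*

(1) *If $\beta_*>1$, then Doob's theorem holds for every prior.*

(2) *If $\beta_*<1$, then there is a prior whose posterior is inconsistent at almost every parameter.*

(3) *For any prior $\Pi$, Doob's theorem holds if $\beta_*(\Pi)>1$ and fails if $\beta_*(\Pi)<1$.*

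*Proof.* Suppose that Doob's theorem fails for $\Pi$. In the representation of Lemma 3.1, the nondegenerate $\nu$ with $P_\nu$ tail trivial then have positive $\Lambda$-measure. By Theorem 3.4 each of them belongs to $\mathcal D_b$ for every $b>1$, because $\nu_E$ is nondegenerate when $\nu(E)$ is close to 1. Hence $\beta_*\le\beta_*(\Pi)\le1$. This proves (1) and the first half of (3).

Part (2) follows from Theorem 4.3.

Finally, suppose that Doob's theorem holds for $\Pi$. There is then a measurable function $T$ with $P_\theta(T(\mathbf Y)=\theta)=1$ for $\Pi$-almost every $\theta$. In any representation of $\Pi$, almost every $\nu$ gives full measure to these $\theta$, so Doob's theorem holds for all its restrictions. By Theorem 4.3, such a $\nu$ is not in $\mathcal D_1$. Hence $\beta_*(\Pi)\ge1$. □

For $t>0$, *sampling at rate $t$* means the following. We observe $\lfloor t\rfloor$ independent copies of each $Y_i$. Independently for each $i$, one more copy is observed with probability $t-\lfloor t\rfloor$, and is recorded as missing otherwise.

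**Corollary 5.2.** *Under Assumptions A and B, Doob's theorem holds for $\Pi$ at every rate $t>1/\beta_*(\Pi)$ and fails at every rate $t<1/\beta_*(\Pi)$. The critical rate for it to hold for all priors is $1/\beta_*$.*

*Proof.* Sampling at rate $t$ preserves both assumptions and multiplies $K(q_A,q_\nu)$ by $t$. □

### 5.2. Uniform orthogonality

The family $\{P_\theta\}$ is *uniformly orthogonal* if there is a measurable $T$ with $P_\theta(T(\mathbf Y)=\theta)=1$ for every $\theta$. This is the property used in [6, Proposition 7.5]. Under mild topological assumptions it has the same threshold. The first step of the proof is the minimax argument that is attributed to Tsirelson in [13, Theorem 3.2].

**Theorem 5.3.** *Suppose that Assumptions A and B hold, that $\Theta$ is $\sigma$-compact, and that each map $\theta\mapsto f_{i,\theta}$ is continuous in $L_1$.*

(1) *If $\beta_*>1$, there are estimators $\hat\theta_n(Y_1,\ldots,Y_n)$ that converge to $\theta$ almost surely under every $P_\theta$. In particular, the family is uniformly orthogonal.*

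(2) *If $\beta_*<1$, the family is not uniformly orthogonal, and no sequence of estimators is consistent in probability at every $\theta$.*

*Proof.* Either property in (2) would make $\theta$ a function of $\mathbf Y$ under every prior, contrary to Theorem 5.1(2).

For (1), let $C_0$ and $C_1$ be disjoint compact sets, and let $\nu_0$ and $\nu_1$ be priors on them. Doob's theorem for $(\nu_0+\nu_1)/2$ gives $P_{\nu_0}\perp P_{\nu_1}$. The total variation distance between the laws of the first $n$ observations therefore increases to 1. It is continuous in $(\nu_0,\nu_1)$, so the convergence is uniform by Dini's theorem.

By the theorem of Le Cam and Kraft [12], the smallest sum of maximal error probabilities for testing two dominated families is one minus the distance between their convex hulls. So there are uniformly consistent tests of $C_0$ against $C_1$. Rounding them to 0 or 1 at most doubles their errors.

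Let $\Theta_m$ be compact sets increasing to $\Theta$. List all pairs $(\Theta_m\cap\bar U,\Theta_m\cap\bar U')$, where $U$ and $U'$ belong to a countable base and have disjoint closures. Choose $n_1<n_2<\cdots$ so that each of the first $k$ pairs has a test based on $n_k$ observations with errors at most $2^{-k}$. Each test rejects one of its two sets. For $n_k\le n<n_{k+1}$, let $\hat\theta_n$ be a point in none of the $k$ rejected sets, taken from $\Theta_m$ with $m$ as small as possible. If there is no such point, use any fixed value. Only finitely many choices are involved, so $\hat\theta_n$ is measurable.

Let $\theta\in\Theta_m$ be the true value. By the Borel–Cantelli lemma, almost surely it is not rejected for large $k$. Then $\hat\theta_n\in\Theta_m$ eventually, and every other point of $\Theta_m$ has a relative neighbourhood that is eventually rejected. Compactness gives $\hat\theta_n\to\theta$. □

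### 5.3. Normal errors

Normal densities do not satisfy Assumption B, but they can be reached by approximation. Consider

$$Y_i=\eta_i(\theta)+\sigma\epsilon_i,\qquad i=1,2,\ldots, \tag{5.1}$$

where the $\eta_i$ are measurable, $\sigma$ is known, and the $\epsilon_i$ are independent $N(0,1)$ variables. Let $s(\nu)$ be the infimum of the $b>0$ such that

$$\sup_{A:\,\nu(A)>0}\Big\{\frac12\sum_i\Big(\int\eta_i\,d\nu_A-\int\eta_i\,d\nu\Big)^2-b\log\frac1{\nu(A)}\Big\}<\infty .$$

Put $s(\nu)=\infty$ if some $\eta_i$ is not integrable. Let $\sigma_c^2$ be the infimum of $s(\nu)$ over nondegenerate $\nu$.

**Theorem 5.4.** *Suppose that the sequences $(\eta_i(\theta))_{i\ge1}$, $\theta\in\Theta$, form a class of finite pseudo-dimension. In model (5.1), Doob's theorem holds for every prior if $\sigma^2<\sigma_c^2$, and fails for some prior if $\sigma^2>\sigma_c^2$.*

*Proof.* Suppose first that each $\eta_i$ is bounded. Replace $Y_i$ by $N_i$ independent signs with mean $\eta_i(\theta)/(\sigma\sqrt{N_i})$. Take $N_i$ so large that the following statements hold uniformly over an interval containing the range of $\eta_i$.

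(a) The means of the signs lie in $[-1/2,1/2]$.

(b) The Kullback–Leibler divergence between the laws of the block of signs at two values $x,x'$ is within $2^{-i}$ of $(x-x')^2/(2\sigma^2)$.

(c) Each of $Y_i$ and the block of signs can be simulated from the other, with an error of at most $2^{-i}$ in total variation.

Statement (b) follows from Taylor's formula. Statement (c) follows from the local limit theorem: the sum of the signs is sufficient, and one adds a uniform variable on $(-1,1)$ and rescales in one direction, and rescales and rounds in the other.

The model of signs satisfies Assumptions A and B, and (b) gives $\beta(\nu)=s(\nu)/\sigma^2$ for it.

Doob's theorem holds for the same priors in the two models. Indeed, suppose that $T$ recovers $\theta$ in one of them. It still does so if the first $n$ blocks are drawn from a fixed parameter, because the laws of these blocks are mutually equivalent. By (c), the remaining blocks can be simulated from the other model with total error at most $2^{-n}$. So in the other model $\theta$ can be guessed with probability at least $1-2^{-n}$. Theorem 5.1 now gives the result.

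In the general case, any prior gives mass arbitrarily close to 1 to a set $E$ on which each $\eta_i$ is bounded. If $\sigma^2<\sigma_c^2$, the bounded case applies to $\Pi_E$, and $\theta$ can be guessed with probability at least $\Pi(E)$. If $\nu$ is nondegenerate and $s(\nu)<\sigma^2$, choose such an $E$ with $\nu_E$ nondegenerate. The triangle inequality in $\ell^2$ gives $s(\nu_E)\le s(\nu)$, so the bounded case applies again. □

## 6. Examples

In the first example the $P_\theta$ are pairwise orthogonal at every sampling rate, but consistency begins only at a positive rate. The analogous model with indicators of dyadic intervals is a multiplicative cascade, where the threshold for the uniform prior goes back to Kahane and Peyrière [10].

**Example 6.1** (Locating a peak). Let $\Theta=[0,1]$ and $\varphi(x)=a(1-|x|)_+$, where $0<a<1/2$. For $k\ge0$ and $0\le j\le2^k$ we observe a binary response with success probability

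$$\tfrac12+\varphi(2^k\theta-j).$$

Assumptions A and B hold. For $\theta\ne\theta'$, every large $k$ contributes at least a fixed positive amount to $K(f_\theta,f_{\theta'})$, so $P_\theta\perp P_{\theta'}$.

Let $\kappa(x)$ be the Kullback–Leibler divergence of the Bernoulli law with parameter $\frac12+x$ from that with parameter $\frac12$. Put

$$I(x)=\sum_{j\in\mathbb Z}\kappa(\varphi(x-j)),\qquad w_k(\theta)=\sum_{l=0}^{k-1}I(2^l\theta),\qquad\mathcal P(t)=\log2+\lim_{k\to\infty}\frac1k\log\int_0^1e^{-tw_k}\,d\theta .$$

The function $I$ is periodic, Lipschitz and bounded away from 0. The function $\mathcal P(t)$ is the pressure of $-tI$ for the doubling map, and it is continuous and strictly decreasing. We claim that

*the critical sampling rate for the uniform prior is $\log2\big/\int_0^1I$, and the critical rate for all priors is the zero of $\mathcal P$.*

Let $U_{k,j}=\{\theta:|2^k\theta-j|<1\}$. The oscillation of $w_k$ on $U_{k,j}$ is bounded by a constant. We first show that, for nondegenerate $\nu$, $\beta(\nu)$ is the infimum of the $b$ for which

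$$\nu(U_{k,j})\le Ce^{-w_k(\theta)/b}\qquad\text{for all }k,\ j\text{ and }\theta\in U_{k,j}. \tag{6.1}$$

Suppose that $\beta(\nu)<b$. Then $\nu$ has no atoms, since an atom $A$ would give $K(q_A,q_\nu)=\infty$. So the marginal success probabilities at level $l$ tend to $\frac12$ uniformly as $l\to\infty$. For $A=U_{k,j}$, the levels below $k$ therefore contribute at least $w_k(\theta)-o(k)$ to $K(q_A,q_\nu)$, uniformly in $j$. Since $w_k$ grows linearly, (6.1) follows.

Conversely, assume (6.1), and put $T=b\log(1/\nu(A))$. The $(k,j)$ term of $K(q_A,\frac12)$ is $\kappa\big(\int\varphi(2^k\theta-j)\,\nu_A(d\theta)\big)$. If $w_k\le T$ somewhere on $U_{k,j}$, bound this term by Jensen's inequality. These terms add up to at most

$$\int\sum_kI(2^k\theta)\,1\{w_k\le T+C\}\,d\nu_A\le T+C.$$

Each other term is at most $C\nu_A(U_{k,j})^2\le C\int_{U_{k,j}}e^{-(w_k-T)/b}\,d\nu_A$, with $w_k>T$ on $U_{k,j}$. Their sum is bounded by a geometric series. So $K(q_A,\frac12)\le T+C$. This includes the case $A=\Theta$, and (2.2) gives $\beta(\nu)\le b$.

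If $\mathcal P(1/b)<0$, summing over $j$ shows that no prior satisfies (6.1). If $\mathcal P(1/b)\ge0$, the Gibbs measure of $-I/b$ satisfies it, since that measure gives a dyadic interval of level $k$ a mass comparable to $e^{-w_k/b-k\mathcal P(1/b)}$ [5, Chapter 1]. Hence $\mathcal P(1/\beta_*)=0$.

Finally, let $\Pi$ be uniform and put $\bar I=\int_0^1I$. By the ergodic theorem, $w_k/k\to\bar I$ almost everywhere. The restriction of $\Pi$ to a set on which the convergence is uniform satisfies (6.1) for every $b>\bar I/\log2$. On the other hand, almost every component of $\Pi$ is carried by the set of convergence, so each of its restrictions gives positive mass to a set of uniform convergence. Covering that set by at most $2^k+1$ of the $U_{k,j}$ shows that (6.1) forces $b\ge\bar I/\log2$. Thus $\beta_*(\Pi)=\bar I/\log2$, and the claim follows from Corollary 5.2.

The second example shows that, without Assumption A, the information about $\theta$ may lie in the dependence between observations, where (1.1) does not see it.

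**Example 6.2.** Let $\Theta=\{-1,1\}^{\mathbb N}$ and $0<\delta<1/2$. For $j\ge2$ choose $k(j)<j$ in such a way that every positive integer occurs infinitely often. For each $j\ge2$, observe independent signs $Y_j$ and $Y_j'$ with means $\delta\theta_j$ and $\delta\theta_j\theta_{k(j)}$. Assumption B holds. The averages of $Y_jY_j'$ over $\{j:k(j)=k\}$ converge to $\delta^2\theta_k$, so Doob's theorem holds for every prior.

Let $\nu$ be the uniform prior. Each of the families $(\theta_j)$ and $(\theta_j\theta_{k(j)})$ consists of independent fair signs. Within either family, the divergences of the marginals under $\nu_A$ from a fair sign therefore add up to at most $\log(1/\nu(A))$. The divergence of a sign with mean $x$ from a fair sign lies between $x^2/2$ and $x^2$. It follows that $K(q_A,q_\nu)\le4\delta^2\log(1/\nu(A))$. Thus $\beta_*\le4\delta^2<1$, and the conclusion of Theorem 5.1(2) fails.
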